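# When is the backwards scheme empty? The queue with impatient customers beyond the lattice case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single-server FIFO queue with impatient customers whose inter-arrival and service times are positive, integrable, stationary and ergodic. When these times lie in a common lattice, Moyal's generalized backwards scheme gives a stationary workload on an extension of the probability space. We determine exactly which arrival and service sequences admit such a solution for *every* jointly stationary ergodic patience sequence satisfying the usual domination condition. For i.i.d. inter-arrival and service times, this happens if and only if the load is at most one, the service time is constant, or the lattice condition holds. In particular, any overloaded M/M/1 queue can be given integrable patience times, depending on the traffic, for which the backwards scheme has an empty limit and no extension carries a stationary workload. In contrast, a solution always exists on some extension when the service times are i.i.d. and independent of the arrivals and patience times.

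**Keywords:** Stochastic recursions, Weak solutions, Backwards scheme, Impatient customers, Ergodic theory.

## 1. Introduction

The workload found by the successive customers of a FIFO queue with impatience satisfies

$$X_{n+1}=\big[X_n+\sigma_n\mathbf 1_{\{X_n\le D_n\}}-\xi_n\big]^+,\tag{1}$$

where $\xi_n$, $\sigma_n$ and $D_n$ are the inter-arrival, service and patience times. Impatience keeps the workload tight at any load. However, the driving map is neither monotone nor continuous, so Loynes's theorem [10] does not provide a stationary state. Even for the loss queue, where $D_n=0$, one may have to enlarge the probability space, as done by Flipo [5], Lisek [9] and Neveu [14]. A solution on such an extension is called *weak*. Anantharam and Konstantopoulos [1] obtain weak solutions from tightness, under a condition controlling the discontinuities.

For three independent i.i.d. sequences with $\mathbf P[\sigma<\xi]>0$, the stability of (1) goes back to Baccelli, Boyer and Hébuterne [2]. For stationary ergodic input, Moyal [11] applies renovation theory [4] when a dominating recursion vanishes with positive probability. Without renovation, he constructs in [12] an explicit extension, provided that $\sigma$ and $\xi$ take values in a common lattice $\alpha\mathbb N$. The same assumption is used for several servers in [13]. The preprint [11, Theorem 5.2] states weak existence without it; Example 1 below shows that this unrestricted statement does not hold.

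The extension of [12] is built on a random set $H$, the limit of a backwards scheme started from a whole set of initial conditions. That paper bounds the size of $H$ from above. We ask the opposite question: *can $H$ be empty, and for which arrival and service sequences is it non-empty whatever the patience times?*

Theorem 3 gives a complete answer for positive, integrable, stationary ergodic $(\xi_n,\sigma_n)$. The patience ranges over all jointly stationary ergodic sequences for which the dominating recursion is finite. There are exactly three favorable cases: $\mathbf E\sigma\le\mathbf E\xi$, constant service times, and lattice service times together with a well-ordering condition on the arrival epochs. In these cases a weak solution always exists. In all others, some patience sequence makes $H$ almost surely empty, which rules out solutions on every extension. For i.i.d. pairs $(\xi_n,\sigma_n)$ in overload with non-constant service times, the third case is exactly the lattice assumption of [12] (Corollary 1).

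Two further results locate the obstruction. It requires ties between workload and patience: for every input as above, either (1) or its variant with a strict inequality has a weak solution (Theorem 1). It also requires dependence: (1) has a weak solution whenever the service times are i.i.d. and independent of the arrivals and patience times, which need only be stationary ergodic and dominated (Theorem 2). In particular, this settles weak existence for the GI/GI/1+GI queue with integrable input and positive inter-arrival times when $\mathbf P[\sigma<\xi]=0$, with no lattice or regularity assumption.

Away from zero, the maps in (1) are piecewise translations. A single interval translation map always has an invariant probability (Kryzhevich [8]; see also Pires [15] for piecewise continuous maps). Our examples show that this fails for random ones. The first step of our construction is related to Volk's compositions of rotations and double rotations that send the circle into a small arc [16]. Here the target must also be fixed pointwise, and shrink to the empty set.

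The paper is organized as follows. Section 2 fixes the notation. Section 3 proves the existence results that rest on tightness. In Section 4 we construct patience sequences with an empty backwards scheme and obtain the main theorem. Section 5 treats the independent case and two examples.

## 2. Preliminary

A *traffic* is a stationary ergodic sequence $(\xi_n,\sigma_n)_{n\in\mathbb Z}$ of pairs of positive integrable random variables. We drop the index for generic variables, and set $T_0=0$ and $T_{n+1}=T_n+\xi_n$.

A *patience sequence* for this traffic is an $\mathbb R_+$-valued sequence $(D_n)$, possibly defined on a larger space, such that the *input* $(\xi_n,\sigma_n,D_n)_n$ is stationary ergodic and

$$Z_n:=\Big[\sup_{j<n}\,(T_j+\sigma_j+D_j)-T_n\Big]^+<\infty\quad\text{a.s.}\tag{2}$$

This is the domination used in [12]. It holds when $D_n/n\to0$ as $n\to-\infty$, and in particular when $D$ is integrable.

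Write $\varphi_n(x)=[x+\sigma_n\mathbf 1_{\{x\le D_n\}}-\xi_n]^+$ and $\Phi_{m,n}=\varphi_{n-1}\circ\dots\circ\varphi_m$. Since $\varphi_n(x)\le[x\vee(\sigma_n+D_n)-\xi_n]^+$, we have

$$\varphi_n([0,Z_n])\subset[0,Z_{n+1}],\qquad \Phi_{m,n}(x)\le Z_n\vee(x+T_m-T_n).\tag{3}$$

The generalized backwards scheme of [12], started from $[0,Z]$, has the limit

$$H_n=\bigcap_{m<n}\Phi_{m,n}([0,Z_m]),$$

and $\varphi_n(H_n)\subset H_{n+1}$.

A *weak solution* is an $\mathbb R_+$-valued sequence $(X_n)$ on some extension of the probability space, jointly stationary with the input and satisfying (1). It may depend on the future of the input. Since $X_m+T_m\to-\infty$ in probability as $m\to-\infty$, (3) gives $X_n\le Z_n$. Hence

$$X_n\in H_n\quad\text{a.s., for every weak solution.}\tag{4}$$

We use three standard facts.

**(F1)** If $(Y_n)$ is stationary and finite and $Y_1-Y_0$ is integrable, then $\mathbf E[Y_1-Y_0]=0$ and $Y_n/n\to0$ a.s. as $|n|\to\infty$. This follows from Birkhoff's theorem.

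**(F2)** The law of an ergodic factor is unchanged by conditioning on a non-negligible invariant event, or by passing to almost any ergodic component.

**(F3)** Suppose that probabilities on a product of two Polish spaces converge weakly and share their first marginal. Then they converge on bounded functions that are measurable in the first variable and continuous in the second (see [6]). In particular, the limit inherits any almost sure constraint expressed by the vanishing of such a function.

## 3. Existence results

We use the averaging argument of [1], while also recording which customers are accepted and which find the system empty. In the next lemma, $x_n=0$ and $D_n^*=D_n$ is always a possible choice.

**Lemma 1.** *Suppose that the input has no weak solution. Let $(x_n,D_n^*)$ be jointly stationary with it, with $0\le x_n\le1$, $D_n\le D_n^*<\infty$, and $\Phi_{m,n}(x_m)\notin(D_n,D_n^*)$ for all $m\le n$. Then a further extension carries a jointly stationary sequence $(X_n,A_n)\in\mathbb R_+\times\{0,1\}$ such that:*

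1. *$X_{n+1}=X_n+\sigma_nA_n-\xi_n$;*
2. *$X_n\le D_n$ if $A_n=1$, and $X_n\ge D_n^*$ if $A_n=0$;*
3. *$D_i-X_i>D_j-X_j$ whenever $A_i=1$ and $A_j=0$.*

*Suppose moreover that $x=0$, $D^*=D$, and that $(\sigma_n)$ is i.i.d. and independent of $(\xi_n,D_n)_n$. Then we may also require that*

4. *$(\sigma_j)_{j\ge n}$ is independent of the sigma-field $\mathcal G_n$ generated by $(\xi_j,D_j)_{j\in\mathbb Z}$, $(\sigma_j)_{j<n}$ and $(X_j,A_j)_{j\le n}$.*

*Proof.* Set $X_n^m=\Phi_{-m,n}(x_{-m})$ for $n\ge-m$, and $X_n^m=0$ otherwise. Let $A_n^m=\mathbf 1_{\{X_n^m\le D_n\}}$ and $I_n^m=\mathbf 1_{\{X_n^m=0\}}$. Average over $m=1,\dots,N$ the joint laws of the given sequences and $(X^m,A^m,I^m)$. By (3) these averages are tight. Shifting time changes $m$ by one, so any limit point $(X,A,I)$ is jointly stationary with the given sequences.

By (F3), the limit satisfies assertion 2 and the following relations.

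- If $I_j=1$, then $X_n=\Phi_{j,n}(0)$ for all $n\ge j$.
- If $I_{n+1}=0$, then $X_{n+1}=X_n+\sigma_nA_n-\xi_n$.
- If $A_i=1$, $A_j=0$ and $I$ vanishes between $i$ and $j$, then $D_i-D_j>\Delta_{ij}$, where $\Delta_{ij}$ is the value of $X_i-X_j$ computed from the increments $\sigma_nA_n-\xi_n$.

The last inequality stays strict because it involves only the input and finitely many discrete variables.

If $\mathbf P[I_0=1]>0$, the invariant event that $I_j=1$ for infinitely many $j<0$ is non-negligible. On it, $X$ satisfies (1), and (F2) gives a weak solution. Hence $I\equiv0$, which proves assertions 1–3. Finally, the independence in assertion 4 holds for each $m$, with the same law for $(\sigma_j)_{j\ge n}$. It therefore passes to averages and weak limits. ∎

**Theorem 1.** *For every input, a weak solution exists for (1) or for the recursion obtained by replacing $\mathbf 1_{\{X_n\le D_n\}}$ with $\mathbf 1_{\{X_n<D_n\}}$.*

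*Proof.* Suppose that (1) has none, and apply Lemma 1 with $x=0$, $D^*=D$. The invariant event

$$\{A_j=0\text{ and }X_j=D_j\text{ for some }j\}$$

is non-negligible, since otherwise $X$ would solve (1). On this event, assertions 2 and 3 give $A_n=\mathbf 1_{\{X_n<D_n\}}$ for all $n$. We conclude by (F2). ∎

For the next result we use the classical device of attaching i.i.d. service times to the server instead of the customers, as in interchange arguments [3, Chapter 4]. When the server never idles, this makes the recursion monotone.

**Theorem 2.** *An input has a weak solution in each of the following cases:*

*(a) $\mathbf E\sigma\le\mathbf E\xi$;*

*(b) $(\sigma_n)$ is i.i.d. and independent of $(\xi_n,D_n)_n$.*

*Proof.* Suppose not, and apply Lemma 1 with $x=0$, $D^*=D$.

(a) By (F1), $\mathbf E[\sigma_0A_0]=\mathbf E\xi\ge\mathbf E\sigma$. Thus $A\equiv1$ and $X$ solves (1), a contradiction.

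(b) Put $V_n=T_n+X_n$, so that $V_{n+1}=V_n+\sigma_nA_n$. By (F1), $V_n\to\pm\infty$ as $n\to\pm\infty$. The set $R=\{V_n:n\in\mathbb Z\}$ is therefore locally finite. Let $s(v)$ be the successor of $v$ in $R$, and define on $R$

$$g_n(v)=\begin{cases}s(v)&\text{if }v\le T_n+D_n,\\ v&\text{otherwise.}\end{cases}$$

This map is non-decreasing, since $v<w$ implies $g_n(v)\le s(v)\le w\le g_n(w)$. Assertion 2 gives $g_n(V_n)\ge V_{n+1}$. Consequently

$$Y_n^m:=g_{n-1}\circ\dots\circ g_m(V_m),\qquad m\le n,$$

is at least $V_n$ and does not decrease as $m$ decreases. It is bounded by the larger of $V_n$ and the first point of $R$ beyond $T_n+Z_n$. So it is eventually equal to some $Y_n\ge V_n$, and $Y_{n+1}=g_n(Y_n)$.

Let $(\tilde\sigma_n)$ be an independent copy of the service sequence. Set $\sigma_n'=s(Y_n)-Y_n$ if $Y_n\le T_n+D_n$, and $\sigma_n'=\tilde\sigma_n$ otherwise. Then $Y_n-T_n\ge0$ is a stationary solution of (1) for $(\xi_n,\sigma_n',D_n)_n$. It remains to identify the law of this sequence.

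Fix $m$. The gaps of $R$ to the right of $V_m$ are the values $\sigma_j$ at the successive $j\ge m$ with $A_j=1$. Since $A_j$ is $\mathcal G_j$-measurable, assertion 4 shows that these gaps are i.i.d., distributed as $\sigma$, and independent of $\mathcal G_m$.

Define $\sigma_n^m$ as $\sigma_n'$, with $Y_n^m$ in place of $Y_n$. Each $\sigma_n^m$ is either the first unused gap or $\tilde\sigma_n$. The choice depends only on $\mathcal G_m$ and the gaps already used. Hence $(\sigma_n^m)_{n\ge m}$ is i.i.d., distributed as $\sigma$, and independent of $(\xi_j,D_j)_j$. For each $n$, $\sigma_n^m=\sigma_n'$ eventually as $m\to-\infty$. Thus $(\xi_n,\sigma_n',D_n)_n$ has the law of the input, a contradiction. ∎

## 4. Explicit construction

We now fix the traffic and let the patience vary. When $\mathbf E\sigma>\mathbf E\xi$, the variables

$$W_n=\sup_{m\ge n}\sum_{j=n}^{m-1}(\xi_j-\sigma_j)=[W_{n+1}+\xi_n-\sigma_n]^+\tag{5}$$

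are finite, and $\mathbf P[W_0=0]>0$ by (F1). We call $n$ a *ladder index* if $W_n=0$. This means that a server who is empty at $T_n$, and accepts everybody from then on, never idles again. The three favorable cases are the following.

**(C1)** $\mathbf E\sigma\le\mathbf E\xi$.

**(C2)** $\sigma$ is a.s. constant.

**(C3)** $\mathbf E\sigma>\mathbf E\xi$, and $\sigma\in\alpha\mathbb N$ a.s. for some $\alpha>0$. Moreover, almost surely there is a non-empty set $\Psi\subset\mathbb R$ such that:

- $\Psi+\alpha=\Psi$;
- $\Psi$ contains no bounded strictly decreasing sequence;
- $T_n\in\Psi$ for every ladder index $n$ such that $\Psi$ meets $(T_{n-1},T_n)$.

In overload, the lattice assumption of [12] gives (C3) with $\Psi=\alpha\mathbb Z$.

Until Theorem 3, we assume that (C1) and (C2) fail. Let $S$ be the support of $\sigma$ and $\Lambda$ the closed subgroup of $\mathbb R$ that it generates. We choose the time unit so that $\Lambda=\mathbb Z$ or $\Lambda=\mathbb R$, and so that $S$ contains a point $a\ge2$. When $\Lambda=\mathbb Z$, such a point exists because $\sigma$ is not constant.

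The plan is to build a stationary reference workload $r$, and then to force all trajectories into $(r,r+\varepsilon]$ for every $\varepsilon>0$.

### 4.1. A reference workload

**Lemma 2.** *On some extension there is a sequence $(r_n,B_n)\in\mathbb R_+\times\{0,1\}$, jointly stationary and ergodic with the traffic, such that*

$$r_{n+1}=r_n+\sigma_nB_n-\xi_n,\tag{6}$$

*and $\mathbf P[B_0=i,\ \sigma_0\in E]>0$ for $i=0,1$ whenever $\mathbf P[\sigma\in E]>0$. If the pairs $(\xi_n,\sigma_n)$ are i.i.d. and $\xi+\sigma$ has a finite exponential moment, then $r_0$ can be taken integrable.*

*Proof.* Choose $\gamma\in(0,1/2)$ with $\gamma\mathbf E\sigma<\mathbf E\xi<(1-\gamma)\mathbf E\sigma$. Independently of the traffic and of one another, declare the customers *imposed* with probability $\gamma$, *banned* with probability $\gamma$, and *free* otherwise. The marked traffic is ergodic. Put

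$$\underline\sigma_n=\sigma_n\mathbf 1_{\{n\text{ imposed}\}},\qquad\overline\sigma_n=\sigma_n\mathbf 1_{\{n\text{ not banned}\}},$$

and define $\overline W_n<\infty$ by (5) with $\overline\sigma$ in place of $\sigma$.

Run (6) from $r_{-m}=\overline W_{-m}$. Accept the imposed customers, refuse the banned ones, and accept a free customer $n$ exactly when $r_n-\xi_n<\overline W_{n+1}$. Since $\overline W_n+\overline\sigma_n-\xi_n\ge\overline W_{n+1}$, induction gives $r_n\ge\overline W_n\ge0$. Moreover,

$$r_{n+1}\le(r_n+\underline\sigma_n-\xi_n)\vee(\overline W_{n+1}+\sigma_n),$$

so that

$$r_n\le\bar r_n:=\sup_{j\le n}\Big(\overline W_j+\sigma_{j-1}+\sum_{i=j}^{n-1}(\underline\sigma_i-\xi_i)\Big).$$

This bound is finite by (F1) and $\mathbf E\underline\sigma<\mathbf E\xi$.

Average over $m$ as in Lemma 1, take a limit point, and pass to an ergodic component. By (F2) and (F3), this preserves the law of the marked traffic, relation (6), the bounds $0\le r_n\le\bar r_n$, and the decisions for imposed and banned customers. The first claim follows.

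Under the additional assumptions, $\overline W_0$ is the supremum of a light-tailed random walk with negative drift, so it has an exponential moment. For small $\lambda>0$, Hölder's inequality shows that the $\lambda$-exponential moment of the $j$-th term in $\bar r_0$ decreases geometrically in $|j|$. Hence $\bar r_0$ is integrable. ∎

Adding a positive constant to $r$ preserves these properties. We always take $r_n\ge a+1$.

### 4.2. Lattice service times

In this subsection $\Lambda=\mathbb Z$. The phases $t_n=-r_n\bmod1$ satisfy $t_n\equiv T_n-r_0$. Take the support of the law of $(t_0,\xi_{-1})$ given $W_0=0$, and let $\Sigma\subset\mathbb R\times\mathbb R_+$ be its periodic lift. For real $p,q$, write

$$p\to q\quad\text{if}\quad q-\eta<p<q\ \text{ for some }\eta\text{ with }(q,\eta)\in\Sigma.$$

This relation is invariant under simultaneous integer translations, and $\{p:p\to q\}$ is open. A set $C\subset\mathbb R$ is *stable* if it is non-empty, closed and $1$-periodic, and if $p\in C$ and $p\to q$ imply $q\in C$.

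We say that $n$ *carries $p$ to $q$* if $n$ is a ladder index, $q\equiv t_n$, and $q-\xi_{n-1}<p<q$. Let $(K_n)$ be any finite stationary sequence defined on the ergodic system of Lemma 2. Almost surely, the following hold for all $p$ and $q$.

**(R1)** If some $n$ carries $p$ to $q$, then $p\to q$.

**(R2)** If $p\to q$ and $O$ is a neighborhood of $q$, then for some $K$, infinitely many $n>0$ with $K_n\le K$ carry $p$ to a point of $O$.

The first assertion follows from the definition of a support. For the second, take a countable base of $(\mathbb R/\mathbb Z)\times\mathbb R_+$. For each member $E$ meeting the support, the event $\{W_0=0,\ (t_0,\xi_{-1})\in E,\ K_0\le K\}$ is non-negligible for some $K$. It therefore recurs infinitely often. This suffices because the conditions in (R2) are open.

**Lemma 3.** *One of the following holds.*

*(I) Some stable set contains no bounded strictly decreasing sequence.*

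*(II) After adding a suitable constant to $r$, for every $p\in\mathbb R$ and $\varepsilon\in(0,1)$ there is a chain*

$$p=p_0\to p_1\to\dots\to p_J\in(0,\varepsilon)+\mathbb Z,\qquad p_{i+1}-p_i<1.$$

*Proof.* Suppose that (I) fails. Every $p$ then has a successor for $\to$, since otherwise $p+\mathbb Z$ would be stable. By compactness of $\mathbb R/\mathbb Z$ and Zorn's lemma, there is a minimal stable set $C$. It contains a bounded strictly decreasing sequence. By adding a constant to $r$, we may assume that the limit of this sequence is $0$.

Let $\mathcal R(p)$ be the set of endpoints of chains starting at $p$, including $p$ itself. This set is unbounded above. Indeed, a finite supremum would have a successor $q$, and by openness $q$ would also succeed some point of $\mathcal R(p)$.

Choose $c\in C$ with $c\ge p$. Some chain from $p$ has a step with $p_i\le c<p_{i+1}$. Then $c\to p_{i+1}$, so $c':=p_{i+1}$ belongs to $C\cap\mathcal R(p)$. The closure of $\mathcal R(c')+\mathbb Z$ is contained in $C$, and is stable by openness. It therefore equals $C$. Hence $\mathcal R(c')$, and with it $\mathcal R(p)$, meets $(0,\varepsilon)+\mathbb Z$.

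Finally, if $p\to q$ and $q>p+1$, then $p\to q-1$; and a step of length exactly one can be deleted. Translating the remainder of the chain accordingly, we make all steps shorter than one. ∎

**Lemma 4.** *In case (I), condition (C3) holds and every patience sequence admits a weak solution. In case (II), almost surely no set $\Psi$ as in (C3) exists.*

*Proof.* Assume (I), with stable set $C$, and put $\Psi=r_0+C$. If $n$ is a ladder index and $\psi\in\Psi\cap(T_{n-1},T_n)$, then $n$ carries $\psi-r_0$ to $T_n-r_0$. By (R1), $T_n\in\Psi$. This proves (C3).

Given a patience sequence, couple it with $r$ conditionally independently given the traffic. This coupling is stationary. Since $\Psi-T_n=r_n+C$, so are the sets

$$G_n=[0,W_n)\cup\big((\Psi-T_n)\cap\mathbb R_+\big).$$

We claim that $\varphi_n(G_n)\subset G_{n+1}$. Let $x\in G_n$ and $y=x+\sigma_n\mathbf 1_{\{x\le D_n\}}$. Note that $y>0$.

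- Suppose that $y\ge\xi_n$. If $T_n+x\in\Psi$, then $T_{n+1}+\varphi_n(x)=T_n+y\in\Psi$. If $x<W_n$, then $\varphi_n(x)<W_{n+1}$ by (5).
- Suppose that $y<\xi_n$, so that $\varphi_n(x)=0$. This point is in $G_{n+1}$ if $W_{n+1}>0$. If $W_{n+1}=0$, it suffices that $\Psi$ meet $(T_n,T_{n+1})$. When $T_n+x\in\Psi$, it does so at $T_n+y$. When $x<W_n$, (5) gives $\xi_n>\sigma_n\ge1$, and it does so by periodicity.

This proves the claim. If there were no weak solution, Lemma 1 would apply with

$$x_n=\min G_n,\qquad D_n^*=\inf\big(G_n\cap(D_n,\infty)\big).$$

Assertion 1 and $X\ge0$ imply $X_n\ge W_n$. Let $A_n=0$. If $D_n<W_n$, then $X_n>D_n$. If $D_n\ge W_n$, then $D_n^*>D_n$, because no sequence in $\Psi$ decreases strictly to $T_n+D_n$. Again $X_n>D_n$. So $X$ solves (1), a contradiction.

Now assume (II), and let $\Psi$ be as in (C3). It is $1$-periodic, since $\mathbb Z=\Lambda\subset\alpha\mathbb Z$. If $p\in\Psi-r_0$ and some $n$ carries $p$ to $q$, then $q\in\Psi-r_0$. Starting from any point of $\Psi-r_0$, use (R2) and openness to follow a chain of Lemma 3 as closely as desired. This shows that $\Psi-r_0$ meets $(0,\varepsilon)$ for every $\varepsilon>0$, a contradiction. ∎

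### 4.3. Traps

The *offset* of a workload $x$ at time $n$ is $x-r_n$. For $k\ge1$, put $\varepsilon_k=1/(k+1)$. A *trap of order $k$* on $[j,j')$ is a choice of $D_j,\dots,D_{j'-1}$ for which the map $F(u)=\Phi_{j,j'}(r_j+u)-r_{j'}$ satisfies

$$F([-r_j,k])\subset(0,\varepsilon_k],\qquad F(u)=u\ \text{ for }u\in(0,\varepsilon_k].\tag{7}$$

We require each $D_n$ to be either $0$ or $r_n+\delta$ with $\delta\ge0$ rational. There are then countably many candidates. For each of them, (7) is a Borel condition, since it is semi-algebraic in finitely many coordinates.

**Lemma 5.** *Suppose that $\Lambda=\mathbb R$, or that $\Lambda=\mathbb Z$ and (II) holds. Almost surely, traps of all orders start at time $0$.*

*Proof.* We work on a fixed sample, write $\varepsilon=\varepsilon_k$, and follow all trajectories with initial offsets in $[-r_0,k]$. At any time they form a bounded set. As long as the offsets stay above $-a$, all workloads are positive, and three operations are available at customer $n$.

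- We can *wait*, leaving all offsets unchanged. Take $D_n=0$ if $B_n=0$, and $D_n$ larger than all workloads if $B_n=1$.
- If $B_n=0$, the choice $D_n=r_n$ applies $\mathsf U_s(u)=u+s\mathbf 1_{\{u\le0\}}$, with $s=\sigma_n$.
- If $B_n=1$, the choice $D_n=r_n+\delta$ applies $\mathsf L_{s,\delta}(u)=u-s\mathbf 1_{\{u>\delta\}}$, with $s=\sigma_n$.

By Lemma 2 and ergodicity, waiting lets us apply either map with $s$ arbitrarily close to any prescribed point of $S$. When $\Lambda=\mathbb Z$, we can prescribe $s$ exactly.

*Step 1: folding.* First take $D_n=r_n$ whenever $B_n=0$, and accept on all trajectories whenever $B_n=1$. Positive offsets do not move. Even if the positive part in (1) acts, the other offsets never decrease, and they gain at least $\sigma_n$ whenever $B_n=0$. After finitely many customers, all offsets are positive.

Set $\delta=\varepsilon$ if $\Lambda=\mathbb R$, and $\delta=1$ if $\Lambda=\mathbb Z$. A closed subsemigroup of $\mathbb R/a\mathbb Z$ is a group. We can therefore choose $b_1,\dots,b_N\in S$ whose partial sums $\beta_0=0,\beta_1,\dots,\beta_N$, taken modulo $a$, meet every open arc of length $\delta/3$ in the first case, and every integer class in the second. With $\mathsf L=\mathsf L_{a,\delta}$, apply successively

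$$\mathsf L^M,\ \mathsf U_{b_1},\ \mathsf L^M,\ \dots,\ \mathsf U_{b_N},\ \mathsf L^M.\tag{8}$$

Here $M$ is so large that all offsets are at most $\delta$ after each $\mathsf L^M$, even if every service time is altered by up to $1$. All these maps fix $(0,\delta]$ pointwise.

Suppose first that the service times are exact. Consider an offset $u>0$ that never enters $(0,\delta]$. After the successive blocks $\mathsf L^M$ it lies in $(\delta-a,0]$, and it is congruent modulo $a$ to $u+\beta_0,\dots,u+\beta_N$ in turn. This is impossible, since one of these numbers belongs to $(0,\delta]+a\mathbb Z$.

If $\Lambda=\mathbb R$, realize (8) with a total absolute error of at most $\delta/6$ on the service times. After each block, such an offset now lies in $(5\delta/6-a,0]$. Some $u+\beta_i$ belongs to $(\delta/3,2\delta/3)+a\mathbb Z$, so after the corresponding block the offset belongs to $(\delta/6,5\delta/6)+a\mathbb Z$. This is again impossible. We have thus built a trap when $\Lambda=\mathbb R$.

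From now on $\Lambda=\mathbb Z$. Folding has brought all offsets into $(0,1]$. Applied later to offsets above $-a$, it simply reduces them modulo $1$ to $(0,1]$. We call an offset *bad* if it lies in $(\varepsilon,1]$. To change its class modulo $1$, we must let the server idle.

*Step 2: one idle period.* Suppose that all offsets lie in $(0,1]$ and that the bad ones are at least $p$, where $\varepsilon\le p\le1$. Suppose that $p\to q$ with $q<p+1$, and let $O\subset(p,p+1)$ be a neighborhood of $q$. We show that, for some $q'\in O$, we can fix $(0,\varepsilon]$ and apply

$$u\longmapsto(u\vee q')-a\tag{9}$$

to the bad offsets.

First apply $\mathsf L_{a,\varepsilon}$, which moves them into $[p-a,1-a]$. For the rest of this step, each customer is either accepted on all trajectories, using a large patience, or refused on all of them, using patience $0$.

Put $V_m=T_m+r_m$, so that $V_{m+1}=V_m+\sigma_mB_m$. Let $\tilde V$ start from the current value of $V$ and follow our decisions instead of $B$. We temporarily measure offsets from $\tilde V_m-T_m$. While $\tilde V\ge V$, all workloads are positive and these offsets do not change.

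The integer $\tilde V-V$ can be kept constant by copying $B$. It can also be moved in finite time from any non-negative value to any other, without becoming negative. Indeed, write the desired change as $\sum s_i-\sum s_j'$ with $s_i,s_j'\in S$. First accept customers with $B=0$ and service times $s_i$. Then refuse customers with $B=1$ and service times $s_j'$.

Let $i_n$ be the last index $i$ with $V_i\le T_n$, and set

$$K_n=(n-i_n)\vee(T_n-V_{i_n}).$$

This sequence is finite and stationary. By (R2), there is $K$ such that arbitrarily large $n$ with $K_n\le K$ carry $p$ to some $q'\in O$. For such an $n$, put

$$v=T_n+a-q'.$$

Since $0<q'<2\le a$, we have $T_n<v<V_n$. Since $q'\equiv-r_n$, we have $v-V_n\in\mathbb Z$. Let $i<n$ be the last index with $V_i\le v$. Then $i\ge n-K$, and $v-V_i$ is an integer in $[0,K+a]$. These integers form a finite set that does not depend on $n$. Choosing $n$ large enough, we can therefore arrange that $\tilde V_i=v$, with $\tilde V\ge V$ until then.

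Now give patience $0$ to customers $i,\dots,n-1$. On every trajectory the server is busy at least until

$$v+p-a=T_n-(q'-p)>T_{n-1}.$$

All these customers are thus refused, and the positive part in (1) can act only at the last step. There it replaces each offset $w$ with $w\vee(T_n-v)=w\vee(q'-a)$. This is (9) for the bad offsets, and leaves the others unchanged.

From customer $n$ on, accept everybody until $\tilde V\ge V$. This takes finitely many customers, and the offsets do not change because $W_n=0$. Finally bring $\tilde V-V$ back to $0$.

*Step 3: conclusion.* Take a chain $\varepsilon=p_0\to\dots\to p_J\in(0,\varepsilon)+\mathbb Z$ from Lemma 3. Necessarily $p_J>1$. Follow it by alternating Step 2 with folding, translating each link by an integer so that it starts in $(0,1]$. Stop as soon as no bad offset remains.

By openness, we can take each realized point $p_i'$ so close to $p_i$ that $p_i'\to p_{i+1}<p_i'+1$, and finally that $p_J'\in(0,\varepsilon)+\mathbb Z$. By (9) and induction, after stage $i$ the bad offsets lie in $[p_i',1]$ if $p_i'\le1$, and are all congruent to $p_i'$ modulo $1$ otherwise. None can remain after stage $J$. Every operation has fixed $(0,\varepsilon]$, so (7) holds. ∎

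### 4.4. Emptiness of the backwards scheme

**Proposition 1.** *Under the assumptions of Lemma 5, there is a patience sequence for which $H_0=\emptyset$ a.s. It is integrable if $r_0$ is.*

*Proof.* The default choice $D_n=r_n+B_n$ fixes all offsets in $(0,1]$, so it can be used to lengthen a trap. By Lemma 5 we can choose integers $\ell_k\ge1$ such that, with probability at least $1/2$, there is a trap of order $k$ on $[0,\ell_k)$ with all $D_n\le r_n+\ell_k$. We take $\ell_1$ and $\ell_2$ coprime. Choose probabilities $\pi_k>0$ with $\sum_k\pi_k\ell_k^2<\infty$.

Independently of $(\xi,\sigma,r,B)$, partition $\mathbb Z$ into slots by a stationary marked renewal process, in which a slot has mark $k$ and length $\ell_k$ with probability $\pi_k$. This process is aperiodic, hence mixing, so the joint process is ergodic. On a slot of mark $k$, use the first trap of the above kind in a fixed enumeration, if there is one. Otherwise use the default choice.

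The resulting input is stationary ergodic. We have $D_n\le r_n+\ell(n)$, where the length $\ell(n)$ of the slot containing $n$ is integrable. By (F1), $D_n/n\to0$, so (2) holds. The integrability claim follows from the same bound.

Condition on a slot starting at $0$. Its mark is independent of $(\xi,\sigma,r,B)$ and of the earlier slots, and these determine $Z_0$. Since $Z_0<\infty$, the following event has positive probability for every large $k$: the slot has mark $k$, it contains a trap, and $Z_0\le k$. Such a slot sends the whole of $[0,Z_0]$ to offsets in $(0,\varepsilon_k]$. By ergodicity, such slots occur arbitrarily far in the past.

By (7), every slot maps each offset $u\in(0,1]$ into $(0,u]$. Hence, at any slot boundary $j$,

$$H_j\subset\bigcap_k\,(r_j,\,r_j+\varepsilon_k]=\emptyset.$$

As $\Phi_{0,j}(H_0)\subset H_j$ for $j>0$, the set $H_0$ is empty. ∎

We can now state the main result.

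**Theorem 3.** *For any traffic, the following are equivalent:*

1. *every patience sequence admits a weak solution;*
2. *for every patience sequence, $H_0\ne\emptyset$ a.s.;*
3. *one of (C1), (C2), (C3) holds.*

*When they fail, there is a patience sequence for which $H_0=\emptyset$ a.s.*

*Proof.* Assertion 1 implies assertion 2 by (4). Each of (C1) and (C2) implies assertion 1 by Theorem 2. Suppose that both fail.

If (C3) holds, then $\Lambda=\mathbb Z$ and Lemma 4 excludes (II). So (I) holds by Lemma 3, and Lemma 4 gives assertion 1.

If (C3) fails, then either $\Lambda=\mathbb R$, or $\Lambda=\mathbb Z$ and Lemma 4 excludes (I). In both cases Proposition 1 applies, and assertion 2 fails. ∎

The patience sequence of Proposition 1 depends on the future of the traffic. For a general traffic we have shown that it satisfies (2), and do not claim that it is integrable.

## 5. Applications

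### Independent case

**Corollary 1.** *Suppose that the pairs $(\xi_n,\sigma_n)$ of the traffic are i.i.d. Every patience sequence admits a weak solution if and only if $\mathbf E\sigma\le\mathbf E\xi$, or $\sigma$ is constant, or $\sigma$ and $\xi$ take values in a common lattice $\alpha\mathbb N$.*

*If none of these holds and $\xi+\sigma$ has a finite exponential moment, then $H_0=\emptyset$ a.s. for some integrable patience sequence.*

*Proof.* Sufficiency follows from Theorem 3. Suppose that the three conditions fail. If $\Lambda=\mathbb R$, Proposition 1 applies.

If $\Lambda=\mathbb Z$, the support of $\xi$ generates a dense subgroup of $\mathbb R/\mathbb Z$. By Kakutani's theorem [7], a skew product of i.i.d. measure-preserving maps is ergodic when every set invariant under almost all of them is trivial. Hence the skew product over the traffic given by $t\mapsto t+\xi_0$ is ergodic for $\mathbf P\otimes\mathrm{Leb}$.

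The joint law of the traffic and $t_0$ is invariant under this skew product, and its rotations in $t$ average to $\mathbf P\otimes\mathrm{Leb}$. By extremality, it equals $\mathbf P\otimes\mathrm{Leb}$. Thus $\Sigma$ contains $\mathbb R\times\{\eta\}$ for some $\eta>0$, and the only stable set is $\mathbb R$. So (II) holds, and Proposition 1 applies again. Integrability follows from Lemma 2. ∎

In particular, an M/M/1 traffic with load greater than one has no stationary workload for a suitable integrable patience sequence. By Theorem 2, it has one on some extension for every patience sequence independent of the traffic.

### Examples

**Example 1.** Non-existence can occur with bounded i.i.d. triples, and so without any anticipation. Let $(\xi_n,\sigma_n,D_n)$ be, with equal probabilities,

$$(1,2,1)\quad\text{(type 1)}\qquad\text{or}\qquad(\zeta_n,\zeta_n,1+\zeta_n)\quad\text{(type 2)},$$

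where $\zeta_n$ is uniform on $(0,1)$. Here $Z_n\le2$. Positive workloads stay positive, and type 1 sends $0$ to $1$. A weak solution would therefore lie in $(0,2]$.

Write it as $X_n=f_n$ or $X_n=1+f_n$, with $f_n\in(0,1]$. Type 1 exchanges the two forms and preserves $f_n$. Type 2 lowers $f_n$ by $\zeta_n$ if $X_n=1+f_n$ and $\zeta_n<f_n$, and otherwise changes nothing. The stationary sequence $(f_n)$ is non-increasing, hence equal to some $f>0$ at all times.

But almost surely, for every $\varepsilon>0$, there are three consecutive customers of types 2, 1, 2 with both values of $\zeta$ below $\varepsilon$. For $\varepsilon=f$, one of them lowers $f$. So there is no weak solution. In accordance with Theorem 1, the recursion with strict inequality has one, with values in $\{0,1\}$.

**Example 2.** Condition (C3) is weaker than the lattice assumption, and is sensitive to the direction of time. Let the service times be i.i.d. uniform on $\{2,3\}$. Independently, let $(\kappa_n)$ be i.i.d. with support $\{1,2,\dots\}$. Customer $n$ has an appointment at time $n$; we omit the translation that makes $T_0=0$. In both cases below $\xi<2$, so every index is a ladder index.

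If the customers come early, with $T_n=n-2^{-\kappa_n}$, then

$$\Psi=\{m-2^{-k}:m\in\mathbb Z,\ k\ge1\}$$

satisfies (C3). Every patience sequence admits a weak solution.

If they come late, with $T_n=n+2^{-\kappa_n}$, then any non-empty $1$-periodic set meets $(T_{n-1},T_n)$ whenever $\kappa_{n-1}$ is large enough. Almost surely, such values of $\kappa_{n-1}$ are followed by every possible value of $\kappa_n$. A set as in (C3) would thus contain the decreasing sequence $(2^{-k})$. So (C3) fails, and some patience sequence leaves the queue without a stationary workload on any extension.
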